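# How Simply Can One Bound the Power of a Regression Procedure?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang (2007) bounded the metric entropy of the set of regression functions that an arbitrary procedure estimates at a prescribed rate. His proof passes through a minimax lower bound that rests on Fano's inequality. We give a direct proof from the triangle inequality and one application of Jensen's inequality. It needs no testing problem, no tail probability and no result from information theory, and it gives a slightly smaller bound. The same method determines how far the packing distance in the theorem can be reduced.

## 1 Introduction

A regression procedure can be consistent for every regression function (Stone (1977)), but it cannot be fast for all of them. For some particular procedures, the functions estimated at a given rate have been described exactly (Kerkyacharian and Picard (2002)). Yang (2007, Theorem 2) limited the size of this set for all procedures at once: its packing entropy at the accuracy reached with $k$ observations is at most about the sum of the earlier risk bounds. Barron and Hengartner (1998) obtained related limits on super-efficiency.

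Yang's proof multiplies the successive predictive densities of the procedure into one joint density, a device that goes back at least to Barron (1987). It then invokes a minimax lower bound drawn from the proofs in Yang and Barron (1999). That bound involves a reduction of estimation to testing, Fano's inequality, and a comparison of mutual information with Kullback-Leibler (K-L) divergence. We know of no later proof of the theorem. The shortest one we can assemble from ready-made lower bounds uses the form of Fano's inequality in Gerchinovitz, Ménard and Stoltz (2020, Proposition 4 of the arXiv version); see also Chen et al. (2024). This avoids mutual information. It still needs Markov's inequality to pass from risks to events, and then data processing, joint convexity of the K-L divergence, and a lower bound on the divergence between Bernoulli laws.

The hypothesis of the theorem concerns only expected losses. Must one pass to events at all? We show that one need not. We give each function in a packing set a weight that decays exponentially in its squared distance from the estimate. At a suitable rate of decay, the weights sum to at most 2. Jensen's inequality bounds the average of each weight from below, and the theorem follows.

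The ingredients have earlier sources. The joint density and the calculation of its expected log-likelihood ratio are taken from Yang's proof. The Jensen step is the easy half of the variational formula of Donsker and Varadhan (1975), and inequalities of this type were used for statistical lower bounds by Zhang (2006). Summing exponentials of a loss is the idea behind Shannon's (1959) lower bound in rate-distortion theory; the derivation of that bound in Merhav (2026) is the closest in form to our argument. Our contribution is to apply this idea to a packing set, with a scale that makes the other steps unnecessary.

Section 2 gives the Jensen step, and Section 3 proves the theorem. Section 4, which the proof does not use, finds the limit on the packing distance.

## 2 Lower bounding a weight through risk bounds

We observe $Z^n=(X_i,Y_i)_{i=1}^n$ with

$$Y_i=f(X_i)+\varepsilon_i,$$

where the $X_i$ have a distribution $P_X$ on an arbitrary space, the $\varepsilon_i$ are standard normal, and all these variables are independent. Write $E_f$ for expectation in this model and $\|\cdot\|$ for the norm of $L_2(P_X)$. A procedure $\delta$ is a sequence of jointly measurable estimators $\widehat f_n(x)=\widehat f_n(x;Z^n)$, $n\ge1$. We set $\widehat f_0\equiv0$.

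Given $A>0$ and a non-increasing sequence $b_n\to0$, $n\ge 1$, the class of interest is

$$\mathcal F=\{f:\ \|f\|\le A\ \text{ and }\ E_f\|f-\widehat f_n\|^2\le b_n^2\ \text{ for all } n\ge1\}.$$

Following Yang (2007), put $b_0^2=A^2+2\log2$ and $B_k=\sum_{i=0}^k b_i^2$.

Fix $k\ge1$. Let $\phi$ be the standard normal density, let $\mu$ be the $k$-fold product of $P_X\times$ Lebesgue measure, and define

$$p_f(z^k)=\prod_{i=1}^k\phi\big(y_i-f(x_i)\big),\qquad q(z^k)=\prod_{i=1}^k\phi\big(y_i-\widehat f_{i-1}(x_i;z^{i-1})\big).$$

Then $p_f>0$ is the density of $Z^k$ with respect to $\mu$. The function $q$ does not depend on $f$, and integrating out the observations from last to first gives $\int q\,d\mu=1$. We use the convention $e^{-\infty}=0$.

LEMMA 1: *For every $f\in\mathcal F$ and $\lambda>0$,*

$$\int e^{-\lambda\|f-\widehat f_k\|^2}\,q\,d\mu\ \ge\ 2\exp\left(-\tfrac12B_{k-1}-\lambda b_k^2\right).$$

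PROOF: Since $\varepsilon_i$, $X_i$ and $Z^{i-1}$ are independent, $E_f(Y_i-\widehat f_{i-1}(X_i))^2=1+E_f\|f-\widehat f_{i-1}\|^2<\infty$. Hence

$$E_f\log\frac q{p_f}=\frac12\sum_{i=1}^kE_f\left[\varepsilon_i^2-(Y_i-\widehat f_{i-1}(X_i))^2\right]\ge-\frac12\Big(A^2+\sum_{i=1}^{k-1}b_i^2\Big)=\log2-\frac12B_{k-1}.$$

The integral in the lemma equals $E_fe^{U}$ with $U=\log(q/p_f)-\lambda\|f-\widehat f_k\|^2$. By Jensen's inequality it is at least $e^{E_fU}$, and $E_fU\ge\log 2-\frac12B_{k-1}-\lambda b_k^2$. ∎

## 3 How many separated functions can one procedure estimate well?

The packing entropy $M(\epsilon;\mathcal F)$ is the supremum of $\log N$ over all $f_1,\dots,f_N\in\mathcal F$ whose pairwise distances exceed $\epsilon$. The following is Theorem 2 of Yang (2007), with his bound $\lceil B_{k-1}\rceil$ lowered to $0.9B_{k-1}$ and with explicit constants.

THEOREM 1: *For every procedure $\delta$ and every $k\ge1$,*

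$$M(3b_k;\mathcal F)\le 0.9\,B_{k-1}.\tag{1}$$

*In particular, let $b_n^2=Cn^{-\gamma}$ for $n\ge1$, with $C>0$, and let $0<\epsilon\le3C^{1/2}$. If $0<\gamma<1$, then*

$$M(\epsilon;\mathcal F)\le C'\left(\frac1\epsilon\right)^{2(1-\gamma)/\gamma},\qquad C'=\left(b_0^2+\frac C{1-\gamma}\right)(9C)^{(1-\gamma)/\gamma}.\tag{2}$$

*If $\gamma=1$, then*

$$M(\epsilon;\mathcal F)\le K+2C\log\frac1\epsilon,\qquad K=b_0^2+C+C\log(9C).\tag{3}$$

REMARKS:

1. Inequality (3) is the bound that Yang proves for $\gamma=1$ (his display (3)), less 1. He states it in the form $C''\log(1/\epsilon)$. For $\epsilon\le\epsilon_0<1$, that form follows from (3) with $C''=2C+|K|/\log(1/\epsilon_0)$. When $3C^{1/2}<1$, the choice $\epsilon_0=3C^{1/2}$ covers the whole range.

2. When $3C^{1/2}\ge1$, the form $C''\log(1/\epsilon)$ has to be read with $\epsilon$ bounded away from 1, since otherwise it can fail. Take $A=4$ and estimate $f$ by 4 times the sign of $\sum_i Y_i$. At both $f\equiv4$ and $f\equiv-4$ the risk is at most $64e^{-8n}\le1/(9n)\le C/n$, so $M(1;\mathcal F)\ge\log2>0$.

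PROOF: Let $f_1,\dots,f_N\in\mathcal F$, $N\ge2$, have smallest pairwise distance $d>3b_k$, and take $\lambda=4(\log N)/d^2$. Whatever the data, the triangle inequality allows at most one $j$ with $\|f_j-\widehat f_k\|<d/2$. Therefore

$$\sum_{j=1}^Ne^{-\lambda\|f_j-\widehat f_k\|^2}\le1+Ne^{-\lambda d^2/4}=2.\tag{4}$$

Integrating against $q$ and applying Lemma 1 to each term gives $2N\exp(-\frac12B_{k-1}-\lambda b_k^2)\le2$. That is,

$$\log N\le\tfrac12B_{k-1}+\lambda b_k^2\le\tfrac12B_{k-1}+\tfrac49\log N,$$

which proves (1).

For the polynomial rates, put $t=(9C/\epsilon^2)^{1/\gamma}\ge1$ and $k=\lceil t\rceil$. Then $3b_k\le\epsilon$, so (1) gives

$$M(\epsilon;\mathcal F)\le B_{k-1}=b_0^2+C\sum_{1\le i<t}i^{-\gamma}.$$

If $\gamma<1$, the sum is at most $t^{1-\gamma}/(1-\gamma)$, and (2) follows because $t^{1-\gamma}\ge1$. If $\gamma=1$, the sum is at most $1+\log t$, which gives (3). ∎

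The minimax risk of $\mathcal F$ plays no part in this argument. The earlier losses and the final loss enter a single exponent, where Jensen's inequality replaces each by its mean. Those means are exactly what the definition of $\mathcal F$ controls, so no estimate has to be turned into a test.

## 4 Implications on the packing distance

The proof above bounds $M(cb_k;\mathcal F)$ by a multiple of $B_{k-1}$ for any $c>2$. The usual reduction to disjoint balls through Markov's inequality also stops at 2. With weights, one can go further by changing only (4). We use the positive definiteness of the Gaussian kernel (Schoenberg (1938)). The threshold $\sqrt2$ that results is familiar from sphere packing in Hilbert space (Rankin (1955)).

THEOREM 2: *For every procedure $\delta$, every $k\ge1$ and every $\epsilon>\sqrt2\,b_k$,*

$$M(\epsilon;\mathcal F)\le\frac{B_{k-1}}{1-2b_k^2/\epsilon^2}.$$

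PROOF: Let $f_1,\dots,f_N\in\mathcal F$, $N\ge2$, be more than $\epsilon$ apart, and take $\lambda=(\log N)/\epsilon^2$. For $g\in L_2(P_X)$, let $\xi$ be a centered normal vector with covariance $2\lambda I$ in the span of $g,f_1,\dots,f_N$. Then $Ee^{\mathrm i\langle\xi,u\rangle}=e^{-\lambda\|u\|^2}$ for $u$ in this span. By the Cauchy-Schwarz inequality,

$$\Big(\sum_je^{-\lambda\|f_j-g\|^2}\Big)^2=\Big|E\sum_je^{\mathrm i\langle\xi,f_j-g\rangle}\Big|^2\le E\Big|\sum_je^{\mathrm i\langle\xi,f_j\rangle}\Big|^2=\sum_{j,l}e^{-\lambda\|f_j-f_l\|^2}\le2N.$$

If $\|g\|=\infty$, the left side is zero. So we may put $g=\widehat f_k$, take square roots and integrate against $q$. Lemma 1 gives $2N\exp(-\frac12B_{k-1}-\lambda b_k^2)\le\sqrt{2N}$. Hence $\log N\le B_{k-1}+(2b_k^2/\epsilon^2)\log N$, as required. ∎

At $\epsilon=\sqrt2\,b_k$, no bound in terms of $A,b_1,\dots,b_k$ is possible in general.

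EXAMPLE 1: Fix $k$, let $N>k$, and take $A=1$ and $P_X$ uniform on $[0,1]$. Let $\psi_1,\dots,\psi_N$ be orthonormal functions with values $\pm1$. Put $\widehat f_n=0$ for $n\le2N$, and

$$\widehat f_n=\sum_{j=1}^N\Big(\frac1n\sum_{i=1}^nY_i\psi_j(X_i)\Big)\psi_j\quad\text{for } n>2N.$$

If $f$ is a unit vector in the span of the $\psi_j$, each estimated coefficient is unbiased with variance at most $E_fY_1^2/n=2/n$. So with $b_n^2=\min(1,2N/n)$, the class $\mathcal F$ contains the unit sphere of this span. That sphere contains the $N$ vertices of a regular simplex with edge length $\sqrt{2N/(N-1)}>\sqrt2$. Thus $M(\sqrt2\,b_k;\mathcal F)\ge\log N$, while $A=b_1=\dots=b_k=1$ and $N$ is arbitrarily large.
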